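\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}

\title{\textbf{Monotonicity of Adam's Efficiency in Second-Moment Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long second-moment memory is known to slow Adam on oracles designed for that
purpose. We ask how two memory lengths compare when the oracle is fixed and
each run has its own tuned stepsize. For symmetric finite-variance noise with
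no atom at zero, the comparison is one-sided. Without momentum, the
asymptotic efficiency divided by \(\beta_2^2\) is nonincreasing on
\([0.9,1]\), where the endpoint \(1\) stands for SGD. Raising \(\beta_2\) to
\(\beta_2'\) therefore gains at most a factor \((\beta_2'/\beta_2)^2\) in
sample size, with equality only for noise of constant magnitude. The possible
loss is unbounded: quadrupling the memory length
\(M_2=(1-\beta_2)^{-1}\) can cost a factor of order \(M_2^{1/2}\). A
comparison also holds with momentum. At \((\beta_1,\beta_2)=(0.9,0.999)\),
neither a longer memory nor SGD is more than \(2.3\%\) more efficient.
\end{abstract}

\section{Introduction}

The parameter \(\beta_2\) of Adam \cite{kingma} determines how long a squared
gradient stays in the denominator. Kim \cite{kim} showed that this memory has
a cost under finite variance. When outliers recur once per memory length,
Adam crosses a linear stretch of the objective much more slowly than the
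memoryless sign update. In that comparison the oracle is chosen after
\(\beta_2\), and both methods use the same stepsize.

This leaves open whether the slowdown belongs to the example or to memory
itself. A longer average estimates the second moment more accurately, so one
might expect other oracles to reward it as strongly as this one penalizes it.
We therefore fix the oracle, tune the stepsize for each memory, and ask how
much a longer memory can gain.

For skewed noise, \(\beta_2\) affects the point to which Adam converges
\cite{symmetry}. We take symmetric noise, so that all runs reach the
minimizer and differ only in speed. Speed is measured by the efficiency
\(\Eff(\beta_2)\), the reciprocal of the tuned asymptotic variance. A ratio
of efficiencies is an inverse ratio of the sample sizes needed for equal
accuracy.

Our main result, Theorem~\ref{thm:main}, states that without momentum
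\[
 \Eff(\beta_2')\le(\beta_2'/\beta_2)^2\Eff(\beta_2)
 \qquad\text{whenever }0.9\le\beta_2\le\beta_2'\le1 .
\]
The constant is attained for every pair. No density, unimodality, or moment
beyond the second is assumed. Theorem~\ref{thm:clt} shows that \(\Eff\)
governs the actual iterates on smooth convex objectives. We then allow
momentum, and show that a symmetrized form of Kim's oracle rules out any
reverse inequality. As in the comparison of \cite{kim}, we work in one
coordinate, with additive i.i.d.\ noise and zero denominator offset.

\paragraph{Related work.}
Denominator memory drives the heavy-tailed lower bounds of Yu et al.\
\cite{yu} and Jin et al.\ \cite{jin}. Kim and Fan \cite{kimfan} give a lower
bound for all predictable scalar tunings. These are worst-case results, with
instances chosen for the horizon or the tuning. For general noise, fixed
\(\beta_2\) can cause failure \cite{reddi}, and increasing it reduces the
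bias \cite{zhang,symmetry}. Our result complements this: when symmetry
removes the bias, longer memory has almost nothing left to gain.

Central limit theorems are known for versions of Adam with time-varying
parameters \cite{barakat,anhuo}, and Dereich and Jentzen \cite{dereich} prove
one for averaged Adam. Theorem~\ref{thm:clt} is of the same kind. We include
it to cover zero offset and only two noise moments. The new point is the
ordering of the limiting variances, and we know of no earlier comparison of
two fixed memory lengths that is uniform over the noise law. The model for
such a statement is the efficiency bound of Hodges and Lehmann \cite{hl}.
Polyak and Tsypkin \cite{pt} studied the same variance criterion for
memoryless transformations of the gradient.

\section{Efficiency of second-moment memory}

\subsection{Adam and the symmetric oracle}

Write \(\beta=\beta_2\), \(\rho=1-\beta\), and \(M_2=\rho^{-1}\). From
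\(m_0=v_0=0\) and a deterministic \(x_1\), Adam computes
\begin{equation}
 m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
 v_t=\beta v_{t-1}+\rho g_t^2,\qquad
 x_{t+1}=x_t-\eta_tu_t,
 \label{eq:adam}
\end{equation}
where \(u_t=m_t/\sqrt{v_t}\), \(0/0=0\), and \(g_t=f'(x_t)+\xi_t\). We assume
\(9/10\le\beta<1\) and \(0\le\beta_1<\sqrt\beta\). The sequence
\((\xi_t)_{t\in\mathbb Z}\) is i.i.d.\ with
\begin{equation}
 \xi_0\overset{d}{=}-\xi_0,\qquad
 \Prb(\xi_0=0)=0,\qquad
 \E\xi_0^2=\sigma^2<\infty .
 \label{eq:noise}
\end{equation}
At the minimizer, the stationary second moment and its inverse root are
\[
 V_t=\rho\sum_{k\ge0}\beta^k\xi_{t-k}^2,\qquad a_t=V_t^{-1/2}.
\]
With \(w_k=(1-\beta_1)\beta_1^k\), define
\begin{equation}
\begin{gathered}
 A_{\beta_1}=\E a_0-\sum_{k\ge0}w_k\rho\beta^k\,\E[\xi_0^2a_k^3],
 \qquad
 B_{\beta_1}=\E\Big(\xi_0\sum_{k\ge0}w_ka_k\Big)^2,\\
 \Eff_{\beta_1}(\beta)=A_{\beta_1}^2/B_{\beta_1}.
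\end{gathered}
\label{eq:AB}
\end{equation}
Section~\ref{sec:opt} identifies \(A_{\beta_1}\) as the response of the mean
update to a small gradient and \(B_{\beta_1}\) as the long-run variance of the
update. For SGD these quantities are \(1\) and \(\sigma^2\), so we set
\(\Eff_{\beta_1}(1)=\sigma^{-2}\). We abbreviate \(\Eff=\Eff_0\).

We use the standard Laplace representation of self-normalized ratios. Put
\(S=V_0/\rho\) and
\[
 \Phi(z)=-\log\E e^{-z\xi_0^2},\qquad
 y(z)=\sum_{k\ge0}\Phi(\beta^kz),\qquad
 L(z)=e^{-y(z)}=\E e^{-zS}.
\]
Both \(\Phi\) and \(y\) are concave, and \(0<\Phi'\le\sigma^2\). Concavity
and independence give, respectively,
\begin{equation}
 \Phi'\le\rho y',\qquad
 \E[\xi_{-k}^2e^{-zS}]=\Phi'(\beta^kz)L(z).
 \label{eq:laplace}
\end{equation}

\begin{lemma}[Response and variance bounds]
\label{lem:basic}
All moments of \(a_0\) are bounded, locally uniformly in \(\beta\). For
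\(r>0\), the sequence \(\E[\xi_0^2a_k^r]\) is nondecreasing in \(k\ge0\).
Moreover,
\[
 \beta\,\E a_0\le A_{\beta_1}\le\E a_0,\qquad B_0\le1 .
\]
\end{lemma}

\begin{proof}
We use the age decomposition of \cite{kim}. The latest draw of magnitude at
least \(\delta\) has age \(s\) with probability at most
\(\Prb(|\xi_0|<\delta)^s\), and then
\(a_0\le(\rho\beta^s\delta^2)^{-1/2}\). Taking \(\delta\) small bounds any
given moment.

The second expression in \eqref{eq:laplace} is nondecreasing in \(k\), and
\(S^{-r/2}\) is a positive mixture of the functions \(e^{-zS}\). By
stationarity, this proves the second claim. Next,
\[
 \sum_{k\ge0}\rho\beta^k\,\E[\xi_0^2a_k^r]=\E a_0^{r-2}.
\]
The case \(r=2\) gives \(B_0\le1\). For \(r=3\), apply Chebyshev's sum
inequality with probability weights \(\rho\beta^k\). Since \(w_k\) is
nonincreasing, the sum subtracted in \eqref{eq:AB} is at most
\((\sum_kw_k\rho\beta^k)\E a_0\le\rho\,\E a_0\).
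\end{proof}

\subsection{Two-point calculation}

Suppose that \(\xi_0=\pm\sigma\) and \(\beta_1=0\). Then \(V_t=\sigma^2\) for
every memory length, so \(B_0=1\). The current gradient cancels a fraction
\(\rho\) of its own effect through the denominator, so \(A_0=\beta/\sigma\).
Thus
\begin{equation}
 \boxed{\Eff(\beta)=\beta^2/\sigma^2
 \quad\textnormal{for noise of constant magnitude.}}
 \label{eq:twopoint}
\end{equation}
Here longer memory helps by diluting the current sample. No other noise law
benefits as much.

\begin{theorem}[Monotonicity in memory]
\label{thm:main}
Assume \eqref{eq:noise}. If \(|\xi_0|\) is not almost surely constant, then
\(\Eff(\beta)/\beta^2\) is strictly decreasing on \([9/10,1]\).
Consequently, for \(9/10\le\beta<\beta'\le1\),
\begin{equation}
 \Eff(\beta')\le(\beta'/\beta)^2\,\Eff(\beta),
 \label{eq:main}
\end{equation}
with equality exactly when \(|\xi_0|\) is almost surely constant.
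\end{theorem}

The case \(\beta'=1\) follows from Lemma~\ref{lem:basic} and Jensen's
inequality:
\begin{equation}
 \Eff(\beta)\ge\beta^2(\E a_0)^2\ge\beta^2/\sigma^2,
 \label{eq:sgd}
\end{equation}
strictly unless \(|\xi_0|\) is constant. Comparing two finite memories is
harder. A stored outlier reduces the variance \(B_0\) together with the
response \(A_0\), and a larger stepsize could exploit that reduction. We must
show that the loss of response dominates. Some lower restriction on \(\beta\)
is necessary (Appendix~\ref{app:short}), although we have not optimized the
value \(9/10\).

\subsection{Derivative in the memory parameter}

Let \(\phi(z)=z\Phi'(z)\) and
\(\langle F\rangle=\int_0^\infty F(z)z^{-1/2}L(z)\,dz\). The gamma integrals
for \(S^{-1/2}\), \(S^{-1}\), and \(S^{-3/2}\) give
\begin{equation}
 A_0=\frac{H}{\sqrt{\pi\rho}},\qquad
 B_0=\frac I\rho,\qquad\text{where}\quad
 H=\langle1-2\phi\rangle,\quad I=\int_0^\infty\Phi'L\,dz .
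 \label{eq:HI}
\end{equation}
Hence \(\Eff=H^2/(\pi I)\). By Lemma~\ref{lem:basic}, \(H>0\) and \(L\)
decays faster than every power, locally uniformly in \(\beta\). Together with
\(\Phi'\le\sigma^2\) and \(\int_0^\infty|\Phi''|\le\sigma^2\), this justifies
the differentiations, integrations by parts, and changes of order below.

For \(b>0\), put \(z_n=b\beta^{-n}\) and
\begin{align*}
 P(b)&=\sum_{n\ge1}\int_{z_{n-1}}^{z_n}
 \frac z{z_n}\,(n+2-2n\phi)\,z^{-1/2}L\,dz+2\beta\sqrt b\,L(b),\\
 Q(b)&=\sum_{n\ge1}n\int_{z_{n-1}}^{z_n}\frac z{z_n}\,\Phi'L\,dz-\beta L(b).
\end{align*}

\begin{lemma}[Derivative identity]
\label{lem:derivative}
We have
\begin{equation}
 -\rho\beta\,\frac d{d\beta}\log\frac{\Eff(\beta)}{\beta^2}
 =\int_0^\infty b\,|\Phi''(b)|
 \left(\frac{2P(b)}H-\frac{Q(b)}I\right)db .
 \label{eq:derivative}
\end{equation}
\end{lemma}

\begin{proof}
Set \(Y=zy'=\sum_k\phi(\beta^kz)\) and
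\(h=\beta\,\partial_\beta y=\sum_kk\phi(\beta^kz)\). The left side of
\eqref{eq:derivative} equals
\begin{equation}
 \frac2H\big\langle\rho(1+h)(1-2\phi)\big\rangle
 -\frac1I\int_0^\infty\rho h\,\Phi'L\,dz .
 \label{eq:raw}
\end{equation}
For \(n\ge1\), let
\begin{equation}
 \delta_n(z)=\phi(\beta^nz)-\beta\phi(\beta^{n-1}z)
 =\beta^nz\int_{\beta^nz}^{\beta^{n-1}z}|\Phi''(b)|\,db .
 \label{eq:delta}
\end{equation}
Define \(\Delta=\sum_n\delta_n\) and \(D=\sum_nn\delta_n\). Then
\(\Delta=\rho Y-\phi\) and \(D=\rho h-\beta Y\). Since \(YL=-zL'\),
integration by parts gives
\[
 \langle Y\rangle=\tfrac12\langle1\rangle,\qquad
 \langle Y\phi\rangle=\langle\tfrac32\phi+z^2\Phi''\rangle,\qquad
 \int_0^\infty Y\Phi'L\,dz=I+\int_0^\infty z\Phi''L\,dz .
\]
Substituting \(\rho h=\beta Y+D\), we obtain
\begin{align*}
 \big\langle\rho(1+h)(1-2\phi)\big\rangle
 &=\tfrac\beta2H+\big\langle D(1-2\phi)+2\Delta-2\beta z^2\Phi''\big\rangle,\\
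 \int_0^\infty\rho h\,\Phi'L\,dz
 &=\beta I+\int_0^\infty(D\Phi'+\beta z\Phi'')L\,dz .
\end{align*}
The leading terms cancel in \eqref{eq:raw}. Insert \eqref{eq:delta} in the
remaining terms and integrate in \(z\) first. For fixed \(b\), the range is
\(z\in[z_{n-1},z_n]\), and \(\beta^nz=bz/z_n\). This gives
\eqref{eq:derivative}.
\end{proof}

\subsection{Tail comparison}

We will show that the bracket in \eqref{eq:derivative} is positive for every
\(b\). The main step compares the two tails
\[
 F_1(b)=\int_b^\infty z^{-1/2}L\,dz,\qquad
 F_2(b)=\int_b^\infty\Phi'L\,dz .
\]

\begin{lemma}[Tail comparison]
\label{lem:tail}
For every \(b>0\),
\begin{equation}
 \frac{F_2(b)-\beta\,[L(b)-L(b/\beta)]}{F_2(0)}
 \le\frac32\,\frac{F_1(b)}{F_1(0)} .
 \label{eq:tail}
\end{equation}
\end{lemma}

\begin{proof}
Replacing \(\xi_t\) by \(\sqrt b\,\xi_t\) reduces the claim to \(b=1\). Put
\(\ell=L/L(1)\), \(\tau=\Phi(1)/\rho\), and
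\[
 N=\int_0^1z^{-1/2}\ell\,dz,\qquad
 R=\int_1^\infty z^{-1/2}\ell\,dz,\qquad
 J=\int_0^1z(y')^2\ell\,dz .
\]
Concavity gives \(\rho\phi(z)\le\Phi(z)-\Phi(\beta z)\). Summing this at the
points \(\beta^kz\) gives
\begin{equation}
 zy'(z)\le\Phi(z)/\rho .
 \label{eq:telescoped}
\end{equation}

\emph{The left side.}
By \eqref{eq:laplace}, \(\rho^{-1}\int_1^\infty\Phi'\ell\le1\). Integration
by parts and \eqref{eq:telescoped} give
\[
 \frac1\rho\int_0^1\Phi'\ell\,dz
 =\tau+\frac1\rho\int_0^1\Phi y'\ell\,dz\ge\tau+J .
\]
Also \(\ell(1/\beta)=e^{-\Phi(1/\beta)}\le e^{-\rho\tau}\), so
\[
 \frac\beta\rho\,[1-\ell(1/\beta)]
 \ge9(1-e^{-\tau/10})\ge\min\{5\tau/6,\,1\}.
\]
The last step uses concavity and \(9(1-e^{-0.12})>1\). Divide the numerator
and denominator on the left of \eqref{eq:tail} by \(\rho L(1)\). The quotient
is increasing in \(\rho^{-1}\int_1^\infty\Phi'\ell\), so it is at most
\((1-5\tau/6)_+/(1+\tau+J)\).

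We may therefore assume \(\tau<6/5\). The right side of \eqref{eq:tail} is
\(\frac32R/(N+R)\), and it suffices to prove
\begin{equation}
 \frac{dN}R\le p+J,\qquad\text{where}\quad
 d=\frac{6-5\tau}9,\quad p=1+\tau-d=\frac{3+14\tau}9 .
 \label{eq:goal}
\end{equation}

\emph{A lower bound on \(R\).}
By \eqref{eq:telescoped} and concavity of \(y\), we have
\(\ell(z)\ge e^{-\tau(z-1)}\) for \(z\ge1\). The Mills-ratio bound
\(e^{x^2}\int_x^\infty e^{-t^2}dt\ge(x+\sqrt{x^2+2})^{-1}\) for \(x\ge0\)
\cite[7.1.13]{as} yields
\[
 R\ge\frac{2e^\tau}{\sqrt\tau}\int_{\sqrt\tau}^\infty e^{-t^2}dt
 \ge\frac2{\tau+\sqrt{\tau^2+2\tau}}\ge\frac6{1+8\tau}.
\]
The final inequality is equivalent to \((4\tau-1)^2\ge0\).

\emph{An upper bound on \(N\).}
Both \(z^{-1/2}\) and \(\ell\) decrease, so Chebyshev's integral inequality
gives \(\int_0^1\ell\le N/2\). Using \(p\sqrt z\,y'\le z(y')^2+p^2/4\), we find
\[
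 p=\int_0^1(p\sqrt z\,\ell)'\,dz
 =\frac p2N-\int_0^1p\sqrt z\,y'\ell\,dz
 \ge\frac{p(4-p)}8N-J .
\]
Finally,
\[
 \frac{p(4-p)}8-\frac{d(1+8\tau)}6
 =\frac{284\tau^2-96\tau+27}{648}>0,
\]
because \(96^2<4\cdot284\cdot27\). The last three displays prove
\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix \(b>0\), and write
\[
 s=\sqrt\beta,\qquad q_n=\sqrt{z_n}\,L(z_n),\qquad
 W_n=\int_{z_{n-1}}^{z_n}\frac z{z_n}\,z^{-1/2}L\,dz .
\]
On \([z_{n-1},z_n]\), the factor \(z/z_n\) increases and has average
\((1+\beta)/2\), while \(\Phi'L\) decreases. Chebyshev's inequality,
\(\sqrt z\le\sqrt{z_n}\), and \(\Phi'L\le-\rho L'\) bound the subtracted part
of \(P(b)\):
\begin{align}
 2\sum_{n\ge1}n\int_{z_{n-1}}^{z_n}\frac z{z_n}\sqrt z\,\Phi'L\,dz
 &\le(1+\beta)\rho\sum_{n\ge1}n\sqrt{z_n}\,[L(z_{n-1})-L(z_n)]\notag\\
 &=(1+\beta)\rho\sum_{n\ge0}\Big(\frac{n+1}s-n\Big)q_n .
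 \label{eq:negative}
\end{align}
The term \(n=0\) is strictly less than \(2\beta q_0\). For \(n\ge1\),
\[
 W_n\ge q_n\int_\beta^1\sqrt r\,dr\ge\frac{\rho(1+s)}2\,q_n .
\]
Since \(s^2\ge9/10\), the \(n\)th term of \eqref{eq:negative} is at most
\[
 \Big(2+\frac{2(1-s)}{s(1+s)}+\frac{2n(1-s)}s\Big)W_n
 \le(2.056+0.109\,n)W_n\le\Big(2+\frac n6\Big)W_n .
\]
Using \(\beta\le z/z_n\le1\), we conclude that
\begin{align*}
 P(b)&>\frac56\sum_{n\ge1}nW_n\ge\frac34\sum_{n\ge0}F_1(z_n),\\
 Q(b)&\le\sum_{n\ge0}\big\{F_2(z_n)-\beta\,[L(z_n)-L(z_n/\beta)]\big\}.
\end{align*}
Now \(0<H\le F_1(0)\) and \(I=F_2(0)\). Summing Lemma~\ref{lem:tail} over the
points \(z_n\) gives \(2P(b)/H>Q(b)/I\).

The quantity \(|\Phi''(b)|\) is the variance of \(\xi_0^2\) under an
exponential tilt, so it is positive unless \(|\xi_0|\) is constant.
Lemma~\ref{lem:derivative} then gives strict decrease on \([9/10,1)\).
Equation \eqref{eq:sgd} covers the endpoint, and \eqref{eq:twopoint} gives
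the equality case.
\end{proof}

\section{From efficiency to optimization}
\label{sec:opt}

\subsection{Tuned stepsizes}

\begin{theorem}[Limiting error of Adam]
\label{thm:clt}
Let \(f\) be convex with Lipschitz derivative, and suppose that
\(f'(x)=\kappa x+o(x)\) as \(x\to0\), where \(\kappa>0\). Under
\eqref{eq:noise}, run \eqref{eq:adam} with \(\eta_t=c/t\) and
\(\lambda=c\kappa A_{\beta_1}>1/2\). Then \(x_t\to0\) almost surely, and
\begin{equation}
 \sqrt T\,f'(x_T)\ \Longrightarrow\
 \mathcal N\Big(0,\ \frac{\lambda^2}{2\lambda-1}\cdot
 \frac1{\Eff_{\beta_1}(\beta)}\Big).
 \label{eq:clt}
\end{equation}
\end{theorem}

The variance is smallest at \(\lambda=1\), where it equals
\(1/\Eff_{\beta_1}(\beta)\). The classical limit for SGD has the same form,
with \(\lambda=c\kappa\) and efficiency \(\sigma^{-2}\) \cite{sacks}. Thus,
for \(\beta_1=0\), the asymptotic accuracy reached in \(T\) steps at \(\beta'\)
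is reached at \(\beta\) in at most \((\beta'/\beta)^2T\) steps. At
\(\beta=0.99\), no longer memory saves \(2\%\) of the samples.

\subsection{Proof of the limit theorem}

We use an ODE-type block argument, followed by summation by parts in the
manner of Walk \cite{lpw}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
For a sequence \(\bg=(g^{(k)})_{k\ge0}\), set
\[
 \|\bg\|^2=\rho\sum_k\beta^k(g^{(k)})^2,\qquad
 U(\bg)=\frac{\sum_kw_kg^{(k)}}{\|\bg\|}.
\]
Since \(\beta_1^2<\beta\), the map \(U\) is a bounded linear functional of
\(\bg/\|\bg\|\). Hence, for a constant \(K\) and all \(\bg\ne0\),
\begin{equation}
\begin{gathered}
 |U|\le K,\qquad
 |U(\bg+\bd)-U(\bg)|\le2K\min\{1,\|\bd\|/\|\bg\|\},\\
 |U(\bg+\bd)-U(\bg)-U'(\bg)\bd|\le C\|\bd\|^2/\|\bg\|^2 .
\end{gathered}
\label{eq:U}
\end{equation}
The last bound is Taylor's formula when \(\|\bd\|\le\|\bg\|/2\), and follows
from the preceding bounds otherwise.

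Let \(\bxi_t=(\xi_t,\xi_{t-1},\ldots)\),
\(\bg_t=(g_t,\ldots,g_1,0,\ldots)\), and \(\one=(1,1,\ldots)\). Then
\(u_t=U(\bg_t)\) and \(a_t=1/\|\bxi_t\|\). Since
\(|x_{t+1}-x_t|\le cK/t\), we have \(|f'(x_t)|\le C\log(t+1)\) and
\(|f'(x_{t-k})-f'(x_t)|\le Ck(k+1)/t\) for \(k<t\). Therefore
\begin{equation}
 \|\bg_t-\bxi_t-f'(x_t)\one\|\le C(1+\|\bxi_0\|)/t .
 \label{eq:frozen}
\end{equation}

\emph{Convergence.}
Almost surely \(\bxi_t\) is not a constant sequence, so
\(d_t=\inf_\mu\|\bxi_t+\mu\one\|>0\). Thus
\(\mu\mapsto U(\bxi_t+\mu\one)\) is continuous on \([-\infty,\infty]\), with
endpoint values \(\pm1\). By the ergodic theorem in \(C[-\infty,\infty]\), its
time averages converge uniformly to the continuous function
\[
 \bar u(\mu)=\E U(\bxi_0+\mu\one).
\]
Each ratio \(g^{(k)}/\|\bg\|\) is odd and strictly increasing in \(g^{(k)}\)
when the other entries are fixed and not all zero. By symmetry,
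\(\bar u(\mu)\) has the sign of \(\mu\).

Fix \(\varepsilon>0\) and put \(n'=\lfloor(1+\varepsilon)n\rfloor\). For large
\(n\) and \(n\le t<n'\), equations \eqref{eq:U} and \eqref{eq:frozen} give
\(|u_t-U(\bxi_t+f'(x_n)\one)|\le C\min\{1,\varepsilon/d_t\}\). Hence, almost
surely,
\[
 x_{n'}-x_n=-c\varepsilon\,[\bar u(f'(x_n))+e_n],\qquad
 \limsup_n|e_n|\le C\varepsilon+C\,\E\min\{1,\varepsilon/d_0\}.
\]
The last bound tends to zero with \(\varepsilon\). Given \(r>0\), the function
\(\operatorname{sign}(x)\bar u(f'(x))\) has a positive lower bound on
\(|x|\ge r\). For small \(\varepsilon\), every sufficiently late block starting
in that region moves toward zero by a fixed amount, and no block moves farther
than \(r\). It follows that \(\limsup|x_t|\le3r\). Thus \(x_t\to0\).

\emph{Linearization.}
Put \(\zeta_t=U(\bxi_t)\) and
\[
 \alpha_t=U'(\bxi_t)\one
 =a_t-a_t^3\Big(\sum_kw_k\xi_{t-k}\Big)\Big(\rho\sum_j\beta^j\xi_{t-j}\Big).
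\]
Averaging over the independent signs gives \(\E\alpha_t=A_{\beta_1}\). By
\eqref{eq:U}, \eqref{eq:frozen}, and \(x_t\to0\), almost surely
\[
 u_t=\zeta_t+G_tx_t+r_t,\qquad
 G_t=\kappa\alpha_t+o(1)(1+a_t^2),\qquad
 r_t=O\big((1+a_t^2)/t\big).
\]
The averages of \(cG_t\) converge to \(\lambda\). Lemma~\ref{lem:basic} and
Borel--Cantelli give \(1+a_t^2=O(t^{1/5})\).

Let \(Z_n=\sum_{t=1}^n\zeta_t\). Because
\(|\xi_ta_{t+k}|\le(\rho\beta^k)^{-1/2}\),
\[
 \Big|Z_n-\sum_{t=1}^n\xi_t\sum_kw_ka_{t+k}\Big|
 \le2\sum_kkw_k(\rho\beta^k)^{-1/2}<\infty .
\]
The terms \(\xi_t\sum_kw_ka_{t+k}\) are bounded, stationary, and ergodic. They
are martingale differences for the filtration generated by all magnitudes and
the signs up to time \(t\). Hence \(\E Z_n^2\le Cn\). By the martingale
invariance principle, \(Z_{\lfloor sT\rfloor}/\sqrt T\) converges to
\(\sqrt{B_{\beta_1}}\,\mathcal W_s\), where \(\mathcal W\) is a standard
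Brownian motion.

\emph{The limit.}
The variables \(\tilde x_t=tx_{t+1}\) satisfy, for \(t\ge2\),
\[
 \tilde x_t=\Big(1+\frac{1-cG_t}{t-1}\Big)\tilde x_{t-1}-c(\zeta_t+r_t).
\]
Let \(\Pi_{t,T}\) be the product of these multipliers over times
\(t+1,\ldots,T\). Partial summation and \(\sum G_t^2/t^2<\infty\) give
\[
 \log\Pi_{t,T}=(1-\lambda+o(1))\log(T/t)+o(1)
 \qquad(t\to\infty),
\]
uniformly in \(T\ge t\). Choose \(\max\{1/4,1-\lambda\}<\gamma<1/2\). Then
\(|\Pi_{t,T}|\le C_\omega(T/t)^\gamma\) with \(C_\omega\) almost surely finite.
The initial value and the terms \(r_t\) contribute \(O(T^\gamma)\), so
\[
 \tilde x_T=-cZ_T-c\sum_{t<T}(\Pi_{t,T}-\Pi_{t+1,T})Z_t+O(T^\gamma).
\]
After enlarging \(C_\omega\), the coefficients in the sum are at most
\(C_\omega(T/t)^\gamma(1+a_{t+1}^2)/t\) in absolute value. By Cauchy--Schwarz,
the terms \(t<\varepsilon T\) contribute at most \(C_\omega\) times a variable
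of mean \(O(\varepsilon^{1/2-\gamma}\sqrt T)\).

Placed at the points \(t/T\), the other coefficients form signed measures on
\([\varepsilon,1]\). Almost surely their total variations are bounded, and
their masses on \([s,1]\) tend to \(s^{\lambda-1}-1\). The corresponding
integrals therefore converge uniformly on compact subsets of
\(C[\varepsilon,1]\). Letting \(T\to\infty\) and then \(\varepsilon\to0\),
\[
 -\frac{\tilde x_T}{c\sqrt{B_{\beta_1}T}}\ \Longrightarrow\
 \mathcal W_1+(1-\lambda)\int_0^1s^{\lambda-2}\mathcal W_s\,ds
 =\int_0^1s^{\lambda-1}\,d\mathcal W_s .
\]
This Gaussian variable has variance \(1/(2\lambda-1)\), which proves
\eqref{eq:clt}.
\end{proof}

\begin{remark}
Bias correction multiplies \(u_t\) by \(1+O(\beta^{t/2})\). The difference is
absorbed in \(e_n\) and \(r_t\), so the limit is unchanged.
\end{remark}

\section{Comparison with momentum}

When the first-moment memory is much shorter than the second, momentum changes
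the efficiency little, uniformly over the noise law.

\begin{corollary}[Longer memory with momentum]
\label{cor:momentum}
Assume \eqref{eq:noise}, \(9/10\le\beta<\beta'\le1\), and
\(\beta_1<\sqrt\beta\). Then
\[
 \Eff_{\beta_1}(\beta')\le\frac1{\beta^4}
 \left(\frac{1-\beta_1\sqrt\beta}{1-\beta_1/\sqrt\beta}\right)^2
 \Eff_{\beta_1}(\beta).
\]
At \((\beta_1,\beta)=(0.9,0.999)\), the factor is less than \(1.023\).
\end{corollary}

\begin{proof}
Put \(c_\pm(\beta)=\sum_kw_k\beta^{\mp k/2}
=(1-\beta_1)/(1-\beta_1\beta^{\mp1/2})\). The inequality
\(a_k\le\beta^{-k/2}a_0\) gives \(B_{\beta_1}\le c_+^2B_0\). With
Cauchy--Schwarz and Lemma~\ref{lem:basic}, it also gives
\[
 \sqrt{B_{\beta_1}B_0}\ge\sum_kw_k\E[\xi_0^2a_0a_k]
 \ge\sum_kw_k\beta^{k/2}\E[\xi_0^2a_k^2]\ge c_-B_0 .
\]
The same lemma gives \(\beta A_0\le A_{\beta_1}\le A_0/\beta\). The function
\(c_-\) is nondecreasing and \(c_-(1)=1\). By Theorem~\ref{thm:main},
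\[
 \Eff_{\beta_1}(\beta')
 \le\frac{\Eff(\beta')}{(\beta')^2c_-(\beta')^2}
 \le\frac{\Eff(\beta)}{\beta^2c_-(\beta)^2}
 \le\frac{c_+(\beta)^2}{\beta^4c_-(\beta)^2}\Eff_{\beta_1}(\beta).\qedhere
\]
\end{proof}

Unlike the constant in \eqref{eq:main}, this factor is not claimed to be sharp.

\section{Unbounded loss from longer memory}

Attach an independent fair sign to the unit-variance oracle of \cite{kim},
with outlier probability \(1/N\). Thus
\begin{equation}
 \xi_t^2=
 \begin{cases}
  N-1,&\text{with probability }1/N,\\
  (N-1)^{-1},&\text{otherwise}.
 \end{cases}
 \label{eq:outlier}
\end{equation}
That paper takes \(M_2=N\). We vary the memory while keeping the oracle fixed.

\begin{proposition}[Efficiency under rare outliers]
\label{prop:outlier}
Fix \(\theta>0\) and set \(M_2=\theta N\). Under \eqref{eq:outlier}, as
\(N\to\infty\),
\[
 \Eff(1-M_2^{-1})\asymp_\theta
 \begin{cases}
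  N^{1-2\theta},&\theta<1/2,\\
  (\log N)^2,&\theta=1/2,\\
  1,&\theta>1/2.
 \end{cases}
\]
\end{proposition}

\begin{proof}
Restricting to a current outlier and applying Jensen's inequality gives
\(B_0\ge(1-1/N)/(\rho N+1)\). By Lemma~\ref{lem:basic},
\(\Eff\asymp(\E a_0)^2\). Let \(E_s\) be the event that the latest outlier has
age \(s\). It has probability \(N^{-1}(1-1/N)^s\), and
\[
 V_0\ge\max\Big\{\frac1{N-1},\,\rho\beta^s(N-1)\Big\}\ \text{ on }E_s,\qquad
 \E[V_0\mid E_s]\le\frac1{N-1}+\beta^s(\rho N+1).
\]
Jensen's inequality now gives \(\E[a_0\mid E_s]\asymp(\beta^s+1/N)^{-1/2}\).
For \(s\le\theta N\log N\), we have \(\beta^s\asymp e^{-s/(\theta N)}\) and
\((1-1/N)^s\asymp e^{-s/N}\). Larger ages have \(\beta^s\le1/N\) and total
probability of order \(N^{-\theta}\). Therefore
\[
 \E a_0\asymp\int_0^{\theta\log N}e^{(1/(2\theta)-1)r}\,dr+N^{1/2-\theta},
\]
which gives the three cases.
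\end{proof}

After both stepsizes are tuned, memory \(N\) needs order \(N^{1/2}\) times as
many samples as memory \(N/4\) on this oracle. By Theorem~\ref{thm:main}, its
advantage over memory \(N/4\) on any oracle satisfying \eqref{eq:noise} is at
most \(((N-1)/(N-4))^2=1+O(1/N)\).

\appendix

\section{Constant gradients}

The setting of \cite{kim} has a constant population gradient \(\mu>0\) and a
common stepsize. A one-sided comparison holds there as well. Take
\(\beta_1=0\), and let \(\bar u_\beta(\mu)\) be the stationary mean update when
\(g_t=\mu+\xi_t\).

\begin{proposition}[Mean update at every signal level]
Under \eqref{eq:noise}, for \(\mu>0\) and \(9/10\le\beta<\beta'<1\),
\[
 0<\bar u_{\beta'}(\mu)\le\beta^{-1}\bar u_\beta(\mu).
\]
\end{proposition}

\begin{proof}
Let \(v_t^\beta\) be the stationary second moment, and put
\(\Lambda_\beta=\E(v_0^\beta)^{-1/2}\). For small \(\delta\), symmetry gives
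\(\Prb(|g_0|\ge\delta)\ge1/4\), so the age argument of Lemma~\ref{lem:basic}
shows that \(\Lambda_\beta<\infty\). The identity
\[
 v_0^{\beta'}=\frac{1-\beta'}{1-\beta}
 \Big(v_0^\beta+(\beta'-\beta)\sum_{j\ge1}(\beta')^{j-1}v_{-j}^\beta\Big)
\]
is a convex combination, so \(\Lambda_{\beta'}\le\Lambda_\beta\) by Jensen's
inequality. It remains to prove
\begin{equation}
 \beta\mu\Lambda_\beta\le\bar u_\beta(\mu)\le\mu\Lambda_\beta .
 \label{eq:sandwich}
\end{equation}
Condition on the past and on \(|\xi_0|\). Let \(\hat u\) and \(\hat a\) be the
averages of \(u_0\) and \((v_0^\beta)^{-1/2}\) over the sign of \(\xi_0\). The
positive sign has the larger denominator, so \(\hat u\le\mu\hat a\). This
proves the upper bound.

Put \(a_*=(\beta v_{-1}^\beta)^{-1/2}\) and
\(\theta_\pm=\arctan(\sqrt\rho\,a_*(\mu\pm|\xi_0|))\). With
\[
 r=\frac{\hat a}{a_*}=\frac{\cos\theta_++\cos\theta_-}2,\qquad
 w=\cos^{-2}\frac{\theta_++\theta_-}2\ge1,
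\]
the sum-to-product formulas give
\[
 \frac{\hat u}{\mu a_*}
 =\frac{\sin\theta_++\sin\theta_-}{\tan\theta_++\tan\theta_-}
 =r(1-w+r^2w^2)>0 .
\]
We claim that this is at least \(3\beta r-2\beta^{3/2}\), the tangent to
\(r^3\) at \(\sqrt\beta\). For \(r\le1/2\), the tangent is negative. For
\(r\ge2^{-1/2}\), the expression increases in \(w\) and is at least \(r^3\).
In between, it is at least the concave function \(r-1/(4r)\), which dominates
the tangent at both endpoints. Hence
\(\hat u\ge\mu(3\beta\hat a-2\beta^{3/2}a_*)\). Since
\(\E\hat a=\Lambda_\beta\) and \(\E a_*=\beta^{-1/2}\Lambda_\beta\), the lower
bound in \eqref{eq:sandwich} follows.
\end{proof}

\section{Very short memory}
\label{app:short}

Definition \eqref{eq:AB} makes sense for every \(\beta\in(0,1)\), but
Theorem~\ref{thm:main} does not extend to this whole range. Let
\(\beta_1=0\), let \(\xi_0^2\) equal \(1\) or \(R\) with equal probability, and
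let \(R\to\infty\). Then \(1\le V_t\le R\), \(1/2\le B_0\le1\), and
\[
 A_0/\beta=\E[V_{-1}V_0^{-3/2}].
\]
At \(\beta=R^{-3/5}\), the integrand is at most \(1+\beta R\) when
\(\xi_{-1}^2=1\), and at most \(R(\rho\beta R)^{-3/2}\) otherwise. Thus
\(A_0/\beta=O(R^{2/5})\). At the larger value \(\beta=R^{-1/2}\), the event
\((\xi_0^2,\xi_{-1}^2,\xi_{-2}^2)=(1,1,R)\) gives \(V_0\le2\) and
\(V_{-1}\ge\rho\sqrt R\), so \(A_0/\beta=\Omega(R^{1/2})\). For large \(R\),
the function \(\Eff(\beta)/\beta^2\) is therefore larger at the second point.

\begin{thebibliography}{99}

\bibitem{as}
M.~Abramowitz and I.~A. Stegun.
\emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem{anhuo}
S.~An and X.~Huo.
A Polyak--Ruppert central limit theorem for SA-Adam with momentum and
non-convergent adaptive preconditioning. arXiv:2606.17364, 2026.

\bibitem{barakat}
A.~Barakat and P.~Bianchi.
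Convergence and dynamical behavior of the ADAM algorithm for non-convex
stochastic optimization. arXiv:1810.02263, 2018.

\bibitem{symmetry}
S.~Dereich, T.~Do, A.~Jentzen, and P.~von Wurstemberger.
Adam symmetry theorem: characterization of the convergence of the stochastic
Adam optimizer. arXiv:2511.06675, 2025.

\bibitem{dereich}
S.~Dereich and A.~Jentzen.
Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433, 2026.

\bibitem{hl}
J.~L. Hodges and E.~L. Lehmann.
The efficiency of some nonparametric competitors of the \(t\)-test.
\emph{Ann. Math. Statist.}, 27:324--335, 1956.

\bibitem{jin}
R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang.
The heavy tail behavior of Adam: sharp rates and a phase transition at
\(p=6/5\). arXiv:2612.33258, 2026.

\bibitem{kim}
J.~Kim.
Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

\bibitem{kimfan}
J.~Kim and C.~Fan.
Coordinatewise epsilon for Adam under heavy-tailed noise.
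arXiv:2611.09596, 2026.

\bibitem{kingma}
D.~P. Kingma and J.~Ba.
Adam: a method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem{lpw}
L.~Ljung, G.~Pflug, and H.~Walk.
\emph{Stochastic Approximation and Optimization of Random Systems}.
Birkh\"auser, 1992.

\bibitem{pt}
B.~T. Polyak and Ya.~Z. Tsypkin.
Robust pseudogradient adaptation algorithms.
\emph{Automation and Remote Control}, 41, 1980.

\bibitem{reddi}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem{sacks}
J.~Sacks.
Asymptotic distribution of stochastic approximation procedures.
\emph{Ann. Math. Statist.}, 29:373--405, 1958.

\bibitem{yu}
D.~Yu, H.~Tao, Y.~Wan, L.~Luo, and L.~Zhang.
Open problem: is AdamW effective under heavy-tailed noise?
arXiv:2606.23676, 2026.

\bibitem{zhang}
Y.~Zhang, B.~Li, C.~Chen, Z.-Q. Luo, and R.~Sun.
Adam converges without any modification on update rules.
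arXiv:2603.02092, 2026.

\end{thebibliography}

\end{document}
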